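# Streaming Spectral Embedding of the True Normalized Laplacian in Near-Optimal Space

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spectral clustering embeds data using the eigenvectors of a normalized Laplacian. In a stream, each arrival can change the degrees of all earlier points. The guarantee of Yoo, Huang and Kasiviswanathan therefore concerns a surrogate matrix whose degrees are frozen on arrival. We give a one-pass algorithm that recovers the embedding of the true Laplacian to any accuracy $\varepsilon$, at every time, in any order, and with only one eigenvalue gap. Let $m$ be the dimension, let $\tau$ bound the trace of the normalized affinity matrix, and let $\lambda$ and $g$ be lower bounds on the last retained eigenvalue and its relative gap. For the cosine kernel, the algorithm uses $\tilde O(m\tau/(\lambda g^2\varepsilon^2))$ space. We prove a lower bound that matches in all five parameters, and show that deterministic algorithms need $\Omega(m^2\tau/\lambda)$ bits. For the exact Gaussian kernel in high dimension, with $\varepsilon,\lambda,g$ fixed, we determine the space for every $\tau$. For $n$ points and $\tau\le n^{1/4}$ it is $\tilde\Theta(\tau\sqrt n)$, up to an additive $\tilde O(m)$.**

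## I. Introduction

Collections of documents, images and measurements often grow too quickly to be stored, and must be clustered as they are read. Spectral clustering [16] suits such high-dimensional data because it first maps the points to a few leading eigenvectors of a degree-normalized affinity matrix. In this paper, we ask how much memory is needed to compute this embedding in one pass.

Yoo, Huang and Kasiviswanathan [19] normalize each point by a degree estimate made on arrival. They then sketch the resulting matrix $\tilde Y$ by *Frequent Directions* [12]. Their main theorem [19, Theorem 3.5] compares the output with the embedding of $\tilde Y$. It needs all eigenvalues of $\tilde Y\tilde Y^\top$ to be distinct, and its error bound has a term that does not decrease with the sketch size.

The first obstacle to a stronger theorem is that $\tilde Y$ is not the matrix used by batch spectral clustering. Later points can change the weights of earlier points by large and unequal factors, after those points have been merged into the sketch. The second obstacle is specific to the Gaussian kernel, where the degree of a new point depends on points that have already been discarded.

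We address both obstacles with a sample that is thinned as degrees grow. For the cosine kernel, Zhang [20] introduced this thinning rule to estimate the trace of the normalized affinity matrix. We use it to recover eigenvectors, extend it to the Gaussian kernel in any dimension, and prove that the resulting space bounds are nearly optimal. Our results are as follows.

(a) The embedding is within $\varepsilon$ of the batch embedding, up to a rotation, for old and new points alike (Theorem 3.6). No stability of the degrees is assumed, and the number of stored points does not depend on $m$.

(b) For the cosine kernel, the one-pass space complexity is $\tilde\Theta(m\tau/(\lambda g^2\varepsilon^2))$ when $\tau$, $1/\lambda$ and $(\varepsilon g)^{-2}$ are at most $m/4$. Deterministic algorithms, including that of [19], need $\Omega(m^2\tau/\lambda)$ bits to achieve this guarantee (Theorem 4.2).

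(c) For the Gaussian kernel, suppose that $\tau=n^\theta$, that $m\ge C\log n$, and that $\varepsilon,\lambda,g$ are small constants. The optimal space exponent is $\theta+1/2$ for $\theta\le1/4$, and $2\sqrt\theta-\theta$ for $\theta\ge1/4$ (Corollary 3.7 and Theorem 4.3).

## II. Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. Eigenvalues are listed in non-increasing order and padded with zeros. Upper bounds count words, each holding one real number, and lower bounds count bits. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors and the word size.

We use three standard results.

**Theorem 2.1:** [Bernstein inequality; Tropp [18]] Let $X_i$ be independent, centered, symmetric $k\times k$ matrices with $\|X_i\|\le b$ and $\|\sum_i\mathbb EX_i^2\|\le v$. Then
$$\Pr\Big[\big\|\textstyle\sum_iX_i\big\|\ge x\Big]\le 2k\exp\big(-x^2/(2v+2bx/3)\big).$$

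**Theorem 2.2:** [Davis and Kahan [3]] Let $V$ and $V_0$ hold orthonormal top-$\kappa$ eigenvectors of symmetric matrices $N$ and $N_0$. Then
$$\|VV^\top-V_0V_0^\top\|\le\frac{2\|N-N_0\|}{\lambda_\kappa(N_0)-\lambda_{\kappa+1}(N_0)}.$$
Moreover, $\|V-V_0\Gamma\|\le\sqrt2\,\|VV^\top-V_0V_0^\top\|$ for some orthogonal $\Gamma$.

**Theorem 2.3:** [Index; Kremer *et al.* [9]] Alice holds $k$ bits and sends one message to Bob, who holds a position. If Bob outputs the bit at that position with probability at least $3/5$, the message needs $\Omega(k)$ bits, even with shared randomness.

### A. Spectral Embedding

Points $\mathbf y_1,\mathbf y_2,\ldots\in\mathbf R^m$ arrive in nonempty batches. There are at most $n$ points, and $I_t$ indexes those seen through time $t$. The stream is arbitrary, but does not depend on the algorithm's random choices. As in [19], affinities are nonnegative, and we consider two kernels.

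1) *Cosine:* $K(\mathbf x,\mathbf y)=\langle\mathbf x,\mathbf y\rangle$, on unit vectors with nonnegative pairwise inner products.
2) *Gaussian:* $K(\mathbf x,\mathbf y)=e^{-\|\mathbf x-\mathbf y\|^2}$. Other bandwidths follow by scaling.

At time $t$, put $K_{ij}=K(\mathbf y_i,\mathbf y_j)$ and
$$d_t(i)=\sum_{j\in I_t}K_{ij},\qquad N=\bigg(\frac{K_{ij}}{\sqrt{d_t(i)d_t(j)}}\bigg)_{i,j\in I_t}.$$
Each degree lies in $[1,n]$ and is non-decreasing in $t$. The normalized Laplacian is $\mathbb I-N$, and $N$ has eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots\ge0$.

The *batch embedding* $V$ consists of orthonormal top-$\kappa$ eigenvectors of $N$. Its rows indexed by a set $J$ form $V_J$. We compare embeddings up to an orthogonal $\kappa\times\kappa$ matrix, which affects neither row normalization nor K-means. Time $t$ is called *$(\kappa,\lambda,g)$-separated* if
$$\lambda_\kappa\ge\lambda\qquad\text{and}\qquad\lambda_{\kappa+1}\le(1-g)\lambda_\kappa .$$

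Both kernels are positive semidefinite, so $K_{ij}=\langle\phi_i,\phi_j\rangle$ for unit vectors $\phi_i$ in a space of dimension at most $n$. Let $A$ have columns $\phi_i/\sqrt{d_t(i)}$, and let $A_J$ consist of the columns in $J$. Then $N=A^\top A$. If $(U,\Lambda)$ are the corresponding top-$\kappa$ eigenpairs of $M=AA^\top$, then
$$V=A^\top U\Lambda^{-1/2}.\tag{1}$$

### B. The Trace Parameter

Throughout, $\tau\le n$ is an upper bound, valid at all times, on
$$\tau_t=\operatorname{tr}N=\sum_{i\in I_t}1/d_t(i).$$
This quantity is called the diversity index in [14]. A group of points with pairwise affinities at least $a$ contributes at most $1/a$ to it. Thus $k$ such groups give $\tau_t\le k/a$, whatever their sizes and order.

The Gaussian bounds involve the function
$$\Phi(n,\tau)=\min_{0\le\alpha\le1}n^{1/(1+\alpha)}\tau^\alpha=\begin{cases}\tau\sqrt n,&1\le\tau\le n^{1/4},\\ n^{2\sqrt\theta-\theta},&\tau=n^\theta,\ \ \tfrac14\le\theta\le1.\end{cases}\tag{2}$$
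The minimizers are $\alpha=1$ and $\alpha=\theta^{-1/2}-1$, respectively.

## III. Streaming Spectral Embedding Algorithm

The sample has two tasks. It must approximate $M$ under the current degrees. For the Gaussian kernel, it must also supply those degrees, which in turn decide what stays in the sample.

Fix $\varepsilon,\delta,\lambda,g\in(0,1]$, and let $\alpha$ attain the minimum in (2). Set
$$\eta=\frac{\varepsilon g}{12},\qquad\chi=\ln\frac{12n^3}{\delta},\qquad c=\frac{20\chi}{\lambda\eta^2},\qquad r=\begin{cases}0&\text{(cosine)},\\3072\chi/\eta^2&\text{(Gaussian)}.\end{cases}$$
Define a retention threshold and a weight by
$$\pi(x)=\frac cx+\frac{r\,n^{\alpha^2/(1+\alpha)}}{x^\alpha},\qquad w(u,x)=\frac{\mathbf 1[ux\le c]}{\min\{x,c\}}.$$
Both are non-increasing in $x$. For $u$ uniform on $(0,1)$, we have $\mathbb E\,w(u,x)=1/x$.

---
**Algorithm 1: ThinEmb** (time step $t$; initially $S=\emptyset$)

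**Input:** The new batch. **Output:** An embedding map $\breve{\mathbf v}$.

1. For each new point $i$, draw an independent uniform $u_i\in(0,1)$. Add $i$ to $S$, storing $(\mathbf y_i,u_i)$.
2. Compute $\hat d_i\leftarrow\text{Degree}(\mathbf y_i)$ for all $i\in S$.
3. Delete every $i\in S$ with $u_i>\pi(\hat d_i/4)$.
4. Put $w_i=w(u_i,\hat d_i)$. Compute the top-$\kappa$ eigenpairs $(\Psi,\hat\Lambda)$ of $(\sqrt{w_iw_j}\,K_{ij})_{i,j\in S}$.
5. Return the map $\breve{\mathbf v}(\mathbf y)=\text{Degree}(\mathbf y)^{-1/2}\,\hat\Lambda^{-1}\Psi^\top\big(\sqrt{w_i}\,K(\mathbf y_i,\mathbf y)\big)_{i\in S}$.

---
**Algorithm 2: Degree**$(\mathbf y)$

*Cosine:* Return $\langle\mathbf y,\mathbf s_t\rangle$, where the sum $\mathbf s_t=\sum_{i\in I_t}\mathbf y_i$ is maintained exactly, as in [19].

*Gaussian:* For $\mu=2^{\lceil\log_2n\rceil},\ldots,4,2,1$, compute
$$Z_\mu=\sum_{j\in S}\max\{K(\mathbf y,\mathbf y_j),\mu/r\}\;\mathbf 1[u_j\mu\le rK(\mathbf y,\mathbf y_j)].$$
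Return the first $Z_\mu$ with $Z_\mu\ge\mu/4$, or return $1$ if there is none.

---

### A. Degree Construction

**Influence of a Point.** A point of large degree can still supply much of the degree of a later point. The following lemma limits this effect in every dimension.

**Lemma 3.1:** For the Gaussian kernel, all $i,j\in I_t$ and $\alpha\in[0,1]$ satisfy
$$\frac{K_{ij}}{d_t(i)}\le\frac{n^{\alpha^2/(1+\alpha)}}{d_t(j)^\alpha}.$$

*Proof:* The case $\alpha=0$ is immediate. For $\alpha>0$ and any $l\in I_t$,
$$\|\mathbf y_i-\mathbf y_l\|^2\le(1+1/\alpha)\|\mathbf y_i-\mathbf y_j\|^2+(1+\alpha)\|\mathbf y_j-\mathbf y_l\|^2 .$$
Hence $K_{il}\ge K_{ij}^{1+1/\alpha}K_{jl}^{1+\alpha}$. Summing over $l$ and applying Jensen's inequality gives
$$d_t(i)\ge K_{ij}^{1+1/\alpha}\,n^{-\alpha}\,d_t(j)^{1+\alpha}.$$
Raise both sides to the power $\alpha/(1+\alpha)$, and use $d_t(i)^{\alpha/(1+\alpha)}\le d_t(i)$. ■

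**Maintaining the Sample (Steps 1-3 in Algorithm ThinEmb).** The degree estimates and the sample depend on each other. We remove this dependence from the analysis by placing $S$ between two sets defined by the true degrees:
$$P_t=\{i\in I_t:u_i\le\pi(d_t(i)/2)\},\qquad P_t^+=\{i\in I_t:u_i\le\pi(d_t(i)/8)\}.$$

**Lemma 3.2:** With probability at least $1-\delta/3$, the following hold at every time $t$. After Step 3, $P_t\subseteq S\subseteq P_t^+$. For every $i\in I_t$, a call to Degree$(\mathbf y_i)$ in Step 2 or Step 5 returns a value in $(1\pm\eta/4)\,d_t(i)$.

*Proof:* We first show that Degree is accurate whenever $P_t\subseteq S$. For the cosine kernel it is exact.

For the Gaussian kernel, fix $t$ and $i$, and write $d=d_t(i)$. Let $Z^*_\mu$ be the sum $Z_\mu$ taken over all of $I_t$. Its terms are independent, and $\mathbb EZ_\mu^*=d$. Each term is either deterministic or takes values in $\{0,\mu/r\}$. For $\mu\ge d$, the variance is therefore at most $\mu^2/r$, and Theorem 2.1 gives
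$$|Z_\mu^*-d|\le\eta\mu/32\tag{3}$$
except with probability $2e^{-\chi}$. There are at most $n^3$ triples $(t,i,\mu)$. So with probability at least $1-\delta/3$, (3) holds for all triples with $\mu\ge d_t(i)$. Assume this event.

Let $\mu\ge d$. By Lemma 3.1, every $j$ that contributes to $Z_\mu^*$ satisfies
$$u_j\le rK_{ij}/d\le\pi(d_t(j)),$$
and so lies in $P_t$. Thus $P_t\subseteq S$ implies $Z_\mu=Z_\mu^*$.

At the level $\mu\in[d,2d)$, (3) gives $Z_\mu\ge\mu/4$. The search therefore stops at some $\mu\ge d$. At that level $\mu/4\le d+\eta\mu/32$, so $\mu\le8d$. By (3), the error is at most $\eta d/4$.

Now use induction on $t$. Degrees do not decrease, so $P_t\cap I_{t-1}\subseteq P_{t-1}$. Hence $P_t\subseteq S$ after Step 1, and Step 2 is accurate. In particular,
$$d_t(i)/8\le\hat d_i/4\le d_t(i)/2 .$$
Step 3 therefore keeps all of $P_t$ and nothing outside $P_t^+$. Since $P_t\subseteq S$ still holds, the calls in Step 5 are accurate too. ■

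### B. Embedding Construction

**The Sampled Covariance (Steps 4-5 in Algorithm ThinEmb).** Let $\hat M=\sum_{i\in S}w_i\phi_i\phi_i^\top$. Its top eigenvalues are $\hat\Lambda$. When these are positive, the corresponding eigenvectors are $\hat U=[\sqrt{w_i}\phi_i]_{i\in S}\Psi\hat\Lambda^{-1/2}$. Step 5 is then the Nyström-type extension [4]
$$\breve{\mathbf v}(\mathbf y_i)=\text{Degree}(\mathbf y_i)^{-1/2}\,\hat\Lambda^{-1/2}\hat U^\top\phi_i .\tag{4}$$

**Lemma 3.3:** Outside an event of probability $\delta/3$, the conclusions of Lemma 3.2 imply that at every time,
$$-\eta(M+\lambda\mathbb I)\preceq\hat M-M\preceq\eta(M+\lambda\mathbb I).$$

*Proof:* Put $G=M+\lambda\mathbb I$. For $\beta\in\{1-\eta/4,\,1+\eta/4\}$, define
$$M_\beta=\sum_{i\in I_t}w(u_i,\beta d_t(i))\,\phi_i\phi_i^\top .$$
Every index with nonzero weight in $M_{1+\eta/4}$ lies in $P_t\subseteq S$. The monotonicity of $w$ thus gives
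$$M_{1+\eta/4}\preceq\hat M\preceq M_{1-\eta/4}.\tag{5}$$

We bound the outer matrices without any conditioning. The matrix $G^{-1/2}M_\beta G^{-1/2}$ is a sum of independent positive semidefinite terms. Its mean is $G^{-1/2}MG^{-1/2}/\beta\preceq2\mathbb I$. Terms with $\beta d_t(i)\le c$ are deterministic, and the others have norm at most $b=1/(c\lambda)$.

Apply Theorem 2.1 to the centered terms, with $v=2b$ and $x=\eta/2$. Except with probability $2ne^{-\eta^2/(20b)}=2ne^{-\chi}$,
$$-\tfrac\eta2G\preceq M_\beta-M/\beta\preceq\tfrac\eta2G .$$
A union bound over $t$ and $\beta$ costs at most $\delta/3$. Since $|1/\beta-1|\le\eta/2$ and $M\preceq G$, the claim follows from (5). ■

### C. Computational Complexity

**Lemma 3.4:** With probability at least $1-\delta/3$, all $t$ satisfy $|P_t^+|\le\ell:=16\big(c\tau+r\Phi(n,\tau)\big)$.

*Proof:* By concavity, $\sum_id_t(i)^{-\alpha}\le n^{1-\alpha}\tau^\alpha$. Also $\alpha^2/(1+\alpha)+1-\alpha=1/(1+\alpha)$. Therefore
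$$\mathbb E|P_t^+|\le\sum_i\pi(d_t(i)/8)\le\ell/2 .$$
Theorem 2.1 gives $\Pr[|P_t^+|>\ell]\le2e^{-3\ell/16}\le2e^{-\chi}$. Take a union bound over $t$. ■

The algorithm thus keeps $O(m\ell)$ words between time steps. For a batch of $n_t$ points, Steps 1-3 take $O(m(\ell+n_t))$ time for the cosine kernel and $O((m+\log n)(\ell+n_t)^2)$ time for the Gaussian kernel. Step 4 is needed only when an embedding is requested, and takes $O(m\ell^2+\ell^3)$ time.

### D. Theoretical Analysis

By (1) and (4), we must compare $\hat U\hat\Lambda^{-1/2}$ with $U\Lambda^{-1/2}$. In [19], the two factors are bounded separately. We treat their product directly, so that only the gap at $\kappa$ matters. The argument is a relative version of the Davis-Kahan argument; see [7] for related bounds.

**Proposition 3.5:** Let $M,\hat M\succeq0$ have top-$\kappa$ eigenpairs $(U,\Lambda)$ and $(\hat U,\hat\Lambda)$. Suppose that the eigenvalues of $M$ satisfy $\lambda_\kappa>0$ and $\lambda_{\kappa+1}\le(1-g)\lambda_\kappa$. Put $G=M+\lambda_\kappa\mathbb I$, and suppose that $-\eta G\preceq\hat M-M\preceq\eta G$ with $\eta\le g/8$. Then $\hat\Lambda$ is invertible, and for some orthogonal $\Gamma$,
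$$\big\|G^{1/2}\big(\hat U\hat\Lambda^{-1/2}-U\Lambda^{-1/2}\Gamma\big)\big\|\le10\eta/g .$$

*Proof:* Scale both matrices so that $\lambda_\kappa=1$. Since $\hat M\succeq(1-\eta)M-\eta\mathbb I$, we have $\hat\lambda_\kappa\ge1-2\eta>0$. Put $E=\hat M-M$ and $F=\hat U\hat\Lambda^{-1/2}$. From $(1-\eta)G\preceq\hat M+\mathbb I$,
$$\|G^{1/2}F\|^2\le\frac{1+1/\hat\lambda_\kappa}{1-\eta}\le\frac2{1-2\eta}\le\frac83 .$$

Let $(U_\perp,\Lambda_\perp)$ be the remaining eigenpairs of $M$, and let $X=U_\perp^\top F$. The identity $\hat MF=F\hat\Lambda$ gives
$$X\hat\Lambda=\Lambda_\perp X+U_\perp^\top EF .$$
Since $\|G^{1/2}U_\perp\|\le\sqrt2$, the last term has norm at most $\sqrt2\,\eta\sqrt{8/3}\le3\eta$. Hence $(g-2\eta)\|X\|\le3\eta$, and so $\|X\|\le4\eta/g\le1/2$.

Next let $H=\Lambda^{1/2}U^\top F$. Then
$$H^\top H+X^\top\Lambda_\perp X=F^\top MF=\mathbb I-F^\top EF .$$
It follows that $\|H^\top H-\mathbb I\|\le\|X\|^2+8\eta/3\le5\eta/g$. Let $\Gamma$ be the orthogonal polar factor of $H$. As $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$, we get $\|H-\Gamma\|\le5\eta/g$.

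Finally,
$$G^{1/2}(F-U\Lambda^{-1/2}\Gamma)=G^{1/2}U\Lambda^{-1/2}(H-\Gamma)+G^{1/2}U_\perp X .$$
The two terms have orthogonal ranges, and $\|G^{1/2}U\Lambda^{-1/2}\|\le\sqrt2$. The norm of their sum is at most $\sqrt{2(25+16)}\,\eta/g\le10\eta/g$. ■

**Combining the Pieces.** Let $\breve V$ have rows $\breve{\mathbf v}(\mathbf y_i)^\top$ for $i\in I_t$. This matrix is not stored. Any row can be computed when its point is presented, so the rows of the current batch are available at once.

**Theorem 3.6:** For every stream, the following hold at all times simultaneously, with probability at least $1-\delta$.

1) The number of points kept by Algorithm ThinEmb is
$$O\Big(\frac{\tau}{\lambda}\cdot\frac{\chi}{g^2\varepsilon^2}\Big)\ \ \text{(cosine)},\qquad O\Big(\Big(\frac\tau\lambda+\Phi(n,\tau)\Big)\frac{\chi}{g^2\varepsilon^2}\Big)\ \ \text{(Gaussian)},$$
where $\chi=\ln(12n^3/\delta)$.

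2) If time $t$ is $(\kappa,\lambda,g)$-separated, there is an orthogonal $\Gamma$ such that
$$\|\breve V-V\Gamma\|\le\varepsilon,\qquad\text{and}\qquad\|\breve V_J-V_J\Gamma\|_F\le\varepsilon\,\frac{\|A_J\|_F}{\sqrt{\lambda_\kappa}}\quad\text{for every }J\subseteq I_t .$$

*Proof:* Assume the conclusions of Lemmas 3.2-3.4. Part 1 follows from $S\subseteq P_t^+$.

For part 2, Proposition 3.5 applies because $\lambda\le\lambda_\kappa$. With its $G$ and $\Gamma$, put $W=G^{1/2}(\hat U\hat\Lambda^{-1/2}-U\Lambda^{-1/2}\Gamma)$. Let $\Delta$ be diagonal with entries $\sqrt{d_t(i)/\text{Degree}(\mathbf y_i)}$, so that $\|\Delta-\mathbb I\|\le\eta/4$. By (1) and (4),
$$\breve V-V\Gamma=\Delta A^\top G^{-1/2}W+(\Delta-\mathbb I)V\Gamma .$$
Both $A^\top G^{-1/2}$ and $V$ have spectral norm at most $1$. In each of them, row $i$ has norm at most $(\lambda_\kappa d_t(i))^{-1/2}$. Both claims now follow from
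$$(1+\eta/4)\cdot10\eta/g+\eta/4\le12\eta/g=\varepsilon .\qquad■$$

For the Gaussian kernel, the factor $m$ in the word count can be removed.

**Corollary 3.7:** Fix $\varepsilon,\lambda,g$. For the Gaussian kernel, the guarantee $\|\breve V-V\Gamma\|\le\varepsilon$ at all separated times can be achieved with probability $0.9$ in $O((\Phi(n,\tau)\log n+m)\log^3n)$ words.

*Proof:* Let $a$ be a sufficiently small constant multiple of $\varepsilon\lambda g$. By the Johnson-Lindenstrauss lemma [8], a random linear map to $O(\log^3n)$ dimensions preserves all squared distances within a factor $1\pm a/(4\ln(n/a))$, with probability $0.99$.

If a squared distance is at most $2\ln(n/a)$, the affinity changes by at most $aK_{ij}$. Otherwise the old and new affinities are both at most $a/n$. So degrees change by a factor $1\pm2a$, and $N_{ij}$ changes by $O(a)(N_{ij}+1/n)$. As $N$ has nonnegative entries and norm $1$, it changes by $O(a)$ in spectral norm.

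The projected stream therefore has trace at most $2\tau$. It is $(\kappa,\lambda/2,g/2)$-separated whenever the original is $(\kappa,\lambda,g)$-separated. At such times, Theorem 2.2 puts its embedding within $\varepsilon/2$ of a rotation of $V$. Store the map, and run ThinEmb on the projected points with accuracy $\varepsilon/2$ and $\delta=0.05$. The space bound follows since $\tau\le\Phi(n,\tau)$. ■

## IV. Lower Bound Analysis

Our lower bounds hold even when only the final batch must be embedded. In the problem Embed$(\kappa,\tau,\lambda,g,\varepsilon)$, the stream has $\tau_t\le\tau$ at all times, and its final time is $(\kappa,\lambda,g)$-separated. For the final batch $J$, the algorithm must output $\breve V_J$ such that, with probability at least $2/3$,
$$\|\breve V_J-V_J\Gamma\|\le\varepsilon\quad\text{for some orthogonal }\Gamma .$$
Such an output determines $\|V_J\|$ to within $\varepsilon$, and we use nothing more.

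Space means the number of bits kept between time steps. Before the final batch, the points of our streams arrive one at a time. Symbols introduced in a construction are local to it.

### A. Cosine Kernel

Assume that $m$ exceeds a sufficiently large absolute constant, that $n\ge2m^{10}$, and that
$$2\le\kappa\le\frac\tau2,\qquad\lambda,g\le\frac16,\qquad\varepsilon\le\frac1{40},\qquad\max\Big\{\tau,\frac1\lambda,\frac1{\varepsilon^2g^2}\Big\}\le\frac m4 .\tag{6}$$
Put $T=\lfloor\tau/4\rfloor$, $Q=\lfloor1/(6\lambda)\rfloor$ and $p=\lfloor m/8\rfloor$. Let $R\le m/4$ be a positive integer.

**A Counting Problem.** Alice holds a set $X_{h,q,j}\subseteq[R]$ for each $(h,q,j)\in[T]\times[Q]\times[p]$. Bob holds one triple $(h,q,j)$ and a set $B\subseteq[R]$. Write $Z=|X_{h,q,j}\cap B|$. Under the promise $|Z/R-1/4|\ge20\varepsilon g$, Bob must decide whether $Z>R/4$.

In the reduction, Bob inflates the degrees of all but $Z$ of Alice's points. This flooding device comes from Zhang's lower bound for the trace [20]. Bob then creates two nearly equal eigenvalues, so that a small change in $Z$ rotates an eigenvector.

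**Lemma 4.1:** Under (6), an $s$-bit algorithm for Embed$(\kappa,\tau,\lambda,g,\varepsilon)$ gives an $s$-bit one-way protocol for the counting problem, with the same success probability.

*Proof:* **The stream.** Reserve coordinate vectors $\mathbf a_1,\ldots,\mathbf a_T,\mathbf e$, and $\kappa-2$ padding coordinates. Reserve also four disjoint families of *tag* coordinates, indexed by $[T]$, $[Q]$, $[R]$ and $[p]\times\{0,1\}$. This uses at most $\tau+Q+R+2p\le m$ coordinates.

Let $\zeta=m^{-2}$. For each $(h',q',i)\in[T]\times[Q]\times[R]$, Alice inserts
$$\sqrt{1-\zeta^2}\,\mathbf a_{h'}+\zeta\,\mathbf t_{h',q',i}.$$
Here $\mathbf t_{h',q',i}$ is the normalized indicator of the tags $h'$, $q'$, $i$, and $(j',\mathbf 1[i\in X_{h',q',j'}])$ for all $j'\in[p]$. She sends the memory to Bob.

Let $\mathbf f$ be the normalized indicator of all tags $h'\ne h$, $q'\ne q$ and $i\notin B$, together with the tag $(j,0)$. Exactly $Z$ of Alice's points are orthogonal to $\mathbf f$, and we call them *survivors*. Her other points have inner product at least $\zeta/m$ with $\mathbf f$. Define
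$$\gamma=2g,\qquad D=(Q+\gamma)R,\qquad H=m^{10},\qquad\nu=\frac{4D-R-\gamma QR}{H}\in(0,m^{-8}],$$
$$\mathbf z_0=\sqrt{1-\gamma^2}\,\mathbf e+\gamma\,\mathbf a_h,\qquad\mathbf z=\sqrt{1-\nu^2}\,\mathbf z_0+\nu\,\mathbf f .$$
Bob inserts the $\kappa-2$ padding vectors and $H$ copies of $\mathbf f$. His final batch $J$ consists of $R$ copies of $\mathbf z$.

All points are unit vectors with nonnegative entries, and there are at most $2m^{10}$ of them. Alice's points with the same $h'$ have affinities at least $1/2$. By Section II-B, $\tau_t\le2T+\kappa\le\tau$ at all times.

**The final degrees.** Each of Alice's at most $m^3$ non-survivors has degree at least $H\zeta/m=m^7$. Padding vectors have degree $1$. With $\psi=\sqrt{(1-\zeta^2)(1-\nu^2)}$, the remaining degrees are
$$\begin{aligned}
\text{survivor:}\quad&(1-\zeta^2)QR+\gamma\psi R+O(TQR\zeta^2)=D\,(1+O(m^{-3})),\\
\mathbf f:\quad&H+O(m^3\zeta+R\nu)=H\,(1+O(m^{-3})),\\
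\mathbf z:\quad&R+H\nu+\gamma\psi QR+O(m^3\zeta\nu)=4D\,(1+O(m^{-3})).
\end{aligned}$$

Take $\phi_i=\mathbf y_i$, and form $A_0$ from $A$ by replacing columns as follows. Non-survivors become $0$, survivors become $\mathbf a_h/\sqrt D$, copies of $\mathbf f$ become $\mathbf f/\sqrt H$, and copies of $\mathbf z$ become $\mathbf z_0/\sqrt{4D}$.

The columns set to zero had total squared norm at most $m^{-4}$. The other replacements have total squared norm at most $3$, and each has relative error $O(m^{-2})$. Therefore $\|A-A_0\|_F=O(m^{-2})$, and $N_0=A_0^\top A_0$ satisfies
$$\|N-N_0\|=O(m^{-2}).\tag{7}$$

**The spectrum.** The padding vectors and the copies of $\mathbf f$ give $N_0$ a total of $\kappa-1$ unit eigenvalues, with eigenvectors that vanish on $J$. The rest of $N_0$ acts on the normalized indicators of the survivors and of $J$ as
$$\mu\begin{pmatrix}\rho&\gamma\sqrt\rho\\\gamma\sqrt\rho&1\end{pmatrix},\qquad\mu=\frac1{4(Q+\gamma)}\ge\frac{9\lambda}8,\qquad\rho=\frac{4Z}R\in[0,4].$$
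If $Z=0$, the first indicator is absent and the formulas below remain valid.

The eigenvalues of this block are $\mu_\pm=\frac\mu2(1+\rho\pm\Xi)$, where
$$\Xi=\sqrt{(1-\rho)^2+4\gamma^2\rho}\ge\gamma(1+\rho).$$
Hence $\mu_-\le(1-2g)\mu_+$. The diagonal entries and the row sums give $\mu\le\mu_+\le\mu(4+2\gamma)\le1$. So $\mu_+$ and $\mu_-$ are eigenvalues number $\kappa$ and $\kappa+1$ of $N_0$. By (6), $\varepsilon g\lambda\ge m^{-3/2}$. Together with (7) and Weyl's inequality, this shows that the final time is $(\kappa,\lambda,g)$-separated.

**Decoding.** Let $V_0$ hold the top-$\kappa$ eigenvectors of $N_0$. The top eigenvector of the block gives
$$\|(V_0)_J\|^2=\frac12\Big(1+\frac{1-\rho}\Xi\Big).$$
The promise says that $|1-\rho|\ge40\varepsilon\gamma$. Also $\Xi\le|1-\rho|+4\gamma$. Thus
$$\frac{|1-\rho|}{\Xi}\ge\frac{40\varepsilon}{40\varepsilon+4}\ge8\varepsilon .$$
So $\|(V_0)_J\|-1/\sqrt2$ has the sign of $1-\rho$ and magnitude at least $2\varepsilon$.

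The norm $\|V_J\|$ equals the norm of the rows $J$ of $VV^\top$. By Theorem 2.2 and (7), it differs from $\|(V_0)_J\|$ by $O(m^{-2}/(g\lambda))=O(\varepsilon/\sqrt m)<\varepsilon$. Bob can therefore decide by comparing $\|\breve V_J\|$ with $1/\sqrt2$. ■

**Theorem 4.2:** Under (6), every algorithm for Embed$(\kappa,\tau,\lambda,g,\varepsilon)$ with the cosine kernel uses
$$\Omega\Big(\frac{m\,\tau}{\lambda\,g^2\varepsilon^2}\Big)\text{ bits.}$$
Every deterministic algorithm uses $\Omega(m^2\tau/\lambda)$ bits.

*Proof:* **Randomized algorithms.** We use the majority encoding of Jayram, Kumar and Sivakumar [6]. Let $k$ be the largest odd integer at most $(240\varepsilon g)^{-2}$, and let $R=320k$. By (6), $k\ge1$ and $R\le m/4$.

Split an Index instance of length $TQpk$ into strings $\mathbf x_{h,q,j}\in\{\pm1\}^k$. Bob wants entry $l$ of one of these strings; call its value $x$. Using shared independent uniform vectors $\mathbf b_1,\ldots,\mathbf b_R\in\{\pm1\}^k$, the players set
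$$X_{h,q,j}=\{i:\langle\mathbf x_{h,q,j},\mathbf b_i\rangle>0\},\qquad B=\{i:(\mathbf b_i)_l=1\}.$$

Let $\beta\ge(2k)^{-1/2}$ be the probability that $k-1$ random signs sum to zero. Then $Z$ is binomial with $R$ trials and success probability $(1+x\beta)/4$. By Chebyshev's inequality,
$$\Pr\big[|Z-\mathbb EZ|\ge\beta R/8\big]\le\frac{16}{\beta^2R}\le\frac1{10}.$$
Outside this event,
$$x\,(Z/R-1/4)\ge\beta/8\ge1/(12\sqrt k)\ge20\varepsilon g .$$
Lemma 4.1 thus recovers $x$ with probability at least $\frac9{10}\cdot\frac23=\frac35$. Theorem 2.3 gives the bound $\Omega(TQpk)$.

**Deterministic algorithms.** Let $R=20\lfloor m/80\rfloor$. There is a family $\mathcal F$ of $2^{\Omega(R)}$ subsets of $[R]$ in which all distinct $X,X'$ satisfy $|X\setminus X'|\ge R/5$ and $|X\cap X'|\ge R/5$. Indeed, for uniformly random subsets both sizes have mean $R/4$, so Theorem 2.1 and a union bound apply.

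Let Alice choose all her sets from $\mathcal F$. Suppose that two of her inputs have $X\ne X'$ at some triple. Bob can form $B$ from $R/5$ elements of $X\setminus X'$ and $3R/20$ elements of $X\cap X'$. The two values of $Z/R$ are then $\frac14\pm\frac1{10}$. Both satisfy the promise, and they require different answers. All $|\mathcal F|^{TQp}$ inputs must therefore give different messages, which takes $\Omega(TQpR)$ bits. ■

### B. Gaussian Kernel

The next construction shows that the loss in Lemma 3.1 is unavoidable. Many small clusters lie near one large cluster, where they add little to the trace. Each of them still decides the embedding of some possible later point.

**Theorem 4.3:** There is a constant $C$ such that the following holds for $n\ge C$, $m\ge C\ln n$ and $3\le\tau\le n$. Every algorithm for Embed$(2,\tau,\frac13,\frac17,\frac13)$ with the Gaussian kernel uses $\Omega(\Phi(n,\tau))$ bits.

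*Proof:* By (2), changing $n$ and $\tau$ by constant factors changes $\Phi$ by at most a constant factor. So it suffices to assume $1\le\tau\le n/C_0$, and to use streams with at most $2n+2$ points and trace at most $\tau+2$. Here $C_0$ is a large constant, and $o(1)$ denotes a quantity that tends to zero uniformly as $C_0\to\infty$.

**The stream.** Put
$$\omega=\sqrt{\ln n},\qquad\omega'=\sqrt{\ln(2n/3)},\qquad\rho=\max\{\omega/2,\sqrt{\ln\tau}\},$$
$$D=ne^{-\rho^2}=\min\{n^{3/4},n/\tau\},\qquad b=\big\lceil e^{(\omega-\rho)^2}\big\rceil,\qquad k=\lfloor\tau D/b\rfloor .$$
Then $1/D=o(1)$ and $kb\le\tau D\le n$. Since $(\omega-\rho)^2\le(\omega^2-\rho^2)/3$, we have $b\le2D^{1/3}$. Also
$$\tau D/b\ge\tfrac12\tau e^{2\rho(\omega-\rho)}=\tfrac12\Phi(n,\tau),$$
so $k=\Omega(\Phi(n,\tau))$.

Fix unit vectors $\mathbf v_0,\ldots,\mathbf v_k$ with pairwise inner products at most $1/8$. Normalized random sign vectors have this property with positive probability when $m\ge C\ln n$.

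Alice holds $x\in\{0,1\}^k$. She inserts $n$ copies of the origin. Then, for each $l$ with $x_l=1$, she inserts $b$ copies of $\rho\mathbf v_l$, which we call *satellites*. Bob holds $j\in[k]$. He inserts $\mathbf q'=\omega'\mathbf v_0$, and then $\mathbf q=\omega\mathbf v_j$ as the final batch $J$.

Every satellite has degree at least $D$ from its arrival, and Bob's points have degree at least $2$. The trace is therefore always at most $1+kb/D+1\le\tau+2$.

**The final degrees.** For $s\in\{\omega,\omega'\}$ and $l\ne l'$, the bound $s\le2\rho$ gives
$$\|s\mathbf v_l-\rho\mathbf v_{l'}\|^2\ge s^2+\rho^2-s\rho/4\ge s^2+\rho^2/2 .$$
So satellites in other directions add at most $ne^{-s^2-\rho^2/2}\le\frac32n^{-1/8}$ to the degree of either of Bob's points. Moreover, $K(\mathbf q,\mathbf q')\le1/n$.

The copies of the origin add $3/2$ to the degree of $\mathbf q'$, and $1$ to that of $\mathbf q$. The copies of $\rho\mathbf v_j$, if present, add $be^{-(\omega-\rho)^2}\ge1$ to the degree of $\mathbf q$. Thus
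$$d(\mathbf q')=\tfrac52+o(1),\qquad d(\mathbf q)=2+o(1)\ \text{ if }x_j=0,\qquad d(\mathbf q)\ge3\ \text{ if }x_j=1 .$$

**The spectrum.** Let $N_0$ keep only three diagonal blocks of $N$: Alice's points, $\mathbf q'$, and $\mathbf q$. All of Alice's points have final degree at least $D$. Summing over these points,
$$\sum_i\frac{K(\mathbf q,\mathbf y_i)^2}{d(\mathbf q)\,d(\mathbf y_i)}\le\frac1D,$$
and the same holds for $\mathbf q'$. Hence $\|N-N_0\|=o(1)$.

The principal submatrix on the satellites has row sums, and therefore norm, at most
$$\frac{b+kb\,e^{-7\rho^2/4}}D\le2D^{-2/3}+e^{-3\rho^2/4}=o(1).$$
The copies of the origin contribute a rank-one term to $M$. So Alice's block has second eigenvalue $o(1)$. Its first eigenvalue is $1-o(1)$, because $\|N\|=1$ and the other two blocks are at most $1/2$.

**Decoding.** Weyl's inequality and Theorem 2.2 now give two cases.

- If $x_j=0$, then $\lambda_2=\frac12+o(1)$ and $\lambda_3=\frac25+o(1)$. The second eigenvector of $N_0$ is the indicator of $\mathbf q$, so $\|V_J\|=1-o(1)$.
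- If $x_j=1$, then $\lambda_2=\frac25+o(1)$ and $\lambda_3\le\frac13+o(1)$. The second eigenvector of $N_0$ is the indicator of $\mathbf q'$, so $\|V_J\|=o(1)$.

For large $C_0$, both cases are $(2,\frac13,\frac17)$-separated. An estimate of $\|V_J\|$ within $1/3$ reveals $x_j$. Theorem 2.3 completes the proof. ■

## V. Discussions

We now place these results beside the closest earlier work.

**Sketching with Frozen Degrees.** Let $\tilde Y$ have singular values $\sigma_i$, and put $\mathcal T=\sum_{i>\kappa}\sigma_i^2$. Theorem 3.5 of [19] requires a sketch with $\ell=\Omega(\sqrt m\,\sigma_1^2\mathcal T/L^2)$ columns, where $L$ is the smallest gap between any two eigenvalues of $\tilde Y\tilde Y^\top$. Since $\sigma_1^2\ge(m-1)L$ and $\mathcal T\ge\binom{m-\kappa}2L$, this hypothesis as stated forces $\ell=\Omega(m^{7/2})$ whenever $\kappa\le m/2$.

Proposition 3.5 also sharpens that theorem for its own algorithm and target. Suppose that
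$$\ell>\kappa+\frac{10\,\mathcal T}{\varepsilon(\sigma_\kappa^2-\sigma_{\kappa+1}^2)} .$$
Then, in the notation of [19], $\|\breve V_t-V_t\Gamma\|_F\le\varepsilon\|\tilde Y_t\|_F/\sigma_\kappa$ for some orthogonal $\Gamma$.

To see this, we use the argument of Ghashami *et al.* [5]. Each step shrinks a buffer $C_t$ to a sketch $B_t$. This removes from the covariance a positive semidefinite matrix whose trace is at least $\ell$ times its norm. The total removed, $E=\tilde Y\tilde Y^\top-B_tB_t^\top$, therefore satisfies $\ell\|E\|\le\operatorname{tr}E\le\kappa\|E\|+\mathcal T$. Also $0\preceq\tilde Y\tilde Y^\top-C_tC_t^\top\preceq E$. Now apply Proposition 3.5 with $\eta=\mathcal T/((\ell-\kappa)\sigma_\kappa^2)$ and $g=1-\sigma_{\kappa+1}^2/\sigma_\kappa^2$.

The frozen problem thus has a deterministic solution whose size grows like $1/(\varepsilon g)$. By Theorem 4.2, the true problem needs $1/(\varepsilon g)^2$, and it needs randomness to use $o(m^2)$ bits.

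**Statistics of Similarity Graphs.** Liu and Zhang [14] showed that estimating $\tau_t$ in one pass takes linear space for general similarities. For the cosine kernel, Zhang [20] estimated it in $O(m^2/\varepsilon^2+m\log n)$ words and proved an $\Omega(m^2)$ lower bound. Our cosine thinning rule and the flooding device are from that paper. For the Gaussian kernel, Zhang [21] gave an estimator whose space is polylogarithmic in $n$ but exponential in $m$. These works estimate scalar statistics. Our contributions are the embedding guarantee, the matching dependence on $\tau,\lambda,g,\varepsilon$, the deterministic lower bound, and the high-dimensional trade-off $\Phi$.

**Incremental Spectral Methods.** Laenen, Macgregor and Sun [10] maintain a cluster-preserving similarity graph under insertions, but keep a vertex for every point. Schreiber [17] corrects old degrees in a landmark embedding by a first-order expansion, whose error depends on how far the degrees move. Theorem 3.6 allows arbitrary movement.

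**Importance Sampling.** The Gaussian branch of Algorithm Degree follows Charikar *et al.* [1] in guessing the density and sampling in proportion to kernel values. Lemma 3.1 is a sensitivity bound in the sense of Langberg and Schulman [11]. A weak triangle inequality and Jensen's inequality serve a similar purpose for Gaussian mixtures in [15]. Guarantees of the form in Lemma 3.3 are familiar from ridge leverage score sampling [2]. Our counting problem is close to itemset frequency estimation, for which Liberty *et al.* [13] proved that sampling is essentially optimal.

## VI. Conclusion

The spectral embedding of the true normalized Laplacian can be maintained in one pass, in any order, under a single eigenvalue gap. For the cosine kernel, our space bound is optimal in $m,\tau,\lambda,g$ and $\varepsilon$ throughout the range (6), up to a logarithmic factor and the word size. For the high-dimensional Gaussian kernel with fixed small $\varepsilon,\lambda,g$, the optimal space is $\tilde\Theta(\Phi(n,\tau))$, up to an additive $\tilde O(m)$. We have not determined the optimal dependence on $\varepsilon,\lambda,g$ in the Gaussian case, and we have not evaluated the algorithm experimentally.

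## References

[1] M. Charikar, M. Kapralov, N. Nouri, and P. Siminelakis. Kernel density estimation through density constrained near neighbor search. In *IEEE FOCS*, 2020.

[2] M. B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In *SODA*, 2017.

[3] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 1970.

[4] C. Fowlkes, S. Belongie, F. Chung, and J. Malik. Spectral grouping using the Nyström method. *IEEE TPAMI*, 2004.

[5] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. *SIAM J. Comput.*, 2016.

[6] T. S. Jayram, R. Kumar, and D. Sivakumar. The one-way communication complexity of Hamming distance. *Theory of Computing*, 2008.

[7] M. Jirak and M. Wahl. Perturbation bounds for eigenspaces under a relative gap condition. arXiv:1803.03868, 2018.

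[8] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 1984.

[9] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.

[10] S. Laenen, P. Macgregor, and H. Sun. Dynamic similarity graph construction with kernel density estimation. In *ICML*, 2025.

[11] M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. In *SODA*, 2010.

[12] E. Liberty. Simple and deterministic matrix sketching. In *ACM SIGKDD*, 2013.

[13] E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. Space lower bounds for itemset frequency sketches. In *ACM PODS*, 2016.

[14] K. Liu and Q. Zhang. Statistics of similarity graphs in node-arrival streams. arXiv:2609.04505, 2026.

[15] M. Lucic, M. Faulkner, A. Krause, and D. Feldman. Training Gaussian mixture models at scale via coresets. arXiv:1703.08110, 2017.

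[16] A. Ng, M. Jordan, and Y. Weiss. On spectral clustering: Analysis and an algorithm. In *NIPS 14*, 2002.

[17] J. Schreiber. Incremental Roseland: Batch-wise landmark diffusion via kernelized sequential Karhunen-Loève update. arXiv:2611.23414, 2026.

[18] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[19] S. Yoo, H. Huang, and S. P. Kasiviswanathan. Streaming spectral clustering. In *IEEE ICDE*, 2016.

[20] Q. Zhang. Frequency moments beyond equality: Streaming cosine density moments. arXiv:2609.06925, 2026.

[21] Q. Zhang. Streaming algorithms for Gaussian kernel density statistics. arXiv:2609.09622, 2026.
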